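\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,mathpazo,enumerate,geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newenvironment{proof}[1][Proof]{\noindent\emph{#1.} }{\hfill$\square$\par\vspace{5pt}}

\begin{document}

\title{A short proof of the coalitional characterizations of quasi-stability in two-sided matching models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives one short proof of the theorems of Gui\~naz\'u, Juarez, Neme, and Oviedo that characterize quasi-stable matchings by coalitional deviations in Blair's order. Suppose that all choice functions are consistent and that those of the firms are substitutable. Then the worker-quasi-stable matchings form the worker-quasi-setwise stable set in many-to-many markets, and the individually rational part of the worker-quasi-core in many-to-one markets. The many-to-one characterization of firm-quasi-stable matchings through the firm-quasi-core needs consistency alone.
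\end{abstract}

\section{Introduction}

In this paper, we simplify the proof that quasi-stability can be described by coalitional deviations. The result is due to \citet{GJNO}, who assume that all choice functions are consistent and substitutable. For many-to-many markets, they show that the worker-quasi-stable matchings coincide with the worker-quasi-setwise stable matchings and lie in the worker-quasi-core. For many-to-one markets, they identify the worker-quasi-stable and the firm-quasi-stable matchings with the individually rational matchings in the respective quasi-cores. We obtain these four theorems from a single lemma.

Quasi-stability tolerates blocking as long as the agents on one side of the market keep their partners. It goes back to \citet{Sotomayor} and \citet{Blum} for one-to-one markets, and to \citet{Cantala} for many-to-one markets. Lattices of such matchings are studied by \citet{WuRoth}, \citet{BGJNO}, and \citet{BJM24,BJM26}. For the four theorems above, we know of no proofs other than the original ones.

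Our approach is to set aside the requirement that partners be kept, and to ask which sets of partners an agent can obtain by deviating from an individually rational matching. If choice functions are consistent, and substitutable on the other side of the market, these sets are exactly her choices from her current partners together with some agents willing to take her. Quasi-stability asks that each such choice contain her current partners. The coalitional notions ask the same of each set she can obtain. Both therefore impose one condition on one family of sets.

The two ingredients of the lemma are known, and both appear in \citet{GJNO}. The first is the coalition formed by one agent and the partners she chooses, which is classical in the study of the many-to-one core \citep[see][]{RothSotomayor,EO04}. The second is the use of substitutability to pass from a joint deviation to a single new link. This is the usual way of relating pairwise stability to the Blair core \citep{EO06} and to weak setwise stability \citep{KlausWalzl}.

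Our contribution is the lemma that combines them, which makes the remaining steps of the original proofs unnecessary. Those proofs build three dominating matchings and check each one by computations with path independence. We build one, for an agent on either side of either market, and check the whole coalition with one application of consistency. For the reverse inclusions, three of the original proofs start from a lost partner, show that the agent remains matched, show that she gains a partner, and use her own substitutability to carry the rejection over to the set of all willing partners. We need none of these steps, because Blair's order already expresses her new set as a choice from her old and new partners. As a result, substitutability is used once, and on one side only. It is no longer required of workers in the many-to-many theorems, nor of firms in the many-to-one theorem on the firm-quasi-core.

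Section~\ref{prelim} describes the model, and Section~\ref{deviation} proves the lemma. Sections~\ref{m21} and~\ref{m2m} apply it to many-to-one and many-to-many markets, with Theorems~\ref{t1}--\ref{t4} numbered as in \citet{GJNO}.\footnote{Their fifth theorem, on matchings that are quasi-stable for both sides at once, has a separate argument and is not treated here.} Section~\ref{final} concludes.

\section{Preliminaries}\label{prelim}

Let $F$ and $W$ be disjoint finite sets of firms and workers. Each agent $a$ has a choice function $C_a$ that selects a subset $C_a(T)\subseteq T$ from each set $T$ of agents on the other side. It is \textbf{consistent} if $C_a(T)\subseteq T'\subseteq T$ implies $C_a(T')=C_a(T)$. It is \textbf{substitutable} if $T'\subseteq T$ implies $C_a(T)\cap T'\subseteq C_a(T')$. \emph{Consistency is assumed throughout. Substitutability is assumed only where stated.}

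A \textbf{matching} $\mu$ is a set of firm-worker pairs, called links, and $\mu(a)$ denotes the set of agents linked to $a$. Thus, listing the partners of the agents on one side determines a matching. In a \textbf{many-to-many market} $(C_F,C_W)$, all matchings are allowed.

In a \textbf{many-to-one market} $(C_F,>_W)$, a matching must give each worker at most one firm. Each worker $w$ has a strict ranking $>_w$ of the empty set and the single-firm sets, and $C_w(T)$ is the best of these sets that is contained in $T$. This choice function is consistent and substitutable, since a best option stays best when other options are removed.

A matching $\mu$ is \textbf{individually rational} if $C_a(\mu(a))=\mu(a)$ for each agent $a$. We write $\boldsymbol{\mathcal I}$ and $\boldsymbol{\widetilde{\mathcal I}}$ for the sets of such matchings in the many-to-one and the many-to-many market, respectively. The agents \textbf{willing} to take $a$ at $\mu$ form the set
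$$D_a^\mu=\{b\text{ on the side opposite to }a: a\in C_b(\mu(b)\cup\{a\})\}.$$
An unlinked pair $(f,w)$ \textbf{blocks} $\mu$ if $f\in D_w^\mu$ and $w\in D_f^\mu$. If $\mu$ is individually rational, each $b\in\mu(a)$ chooses $a$ from $\mu(b)\cup\{a\}=\mu(b)$. Hence, as noted by \citet{BJM24},
\begin{equation}\label{old}
\mu(a)\subseteq D_a^\mu.
\end{equation}

Following \citet{Blair}, we write $T\succeq_a T'$ when $T=C_a(T\cup T')$. For an individually rational $\mu$ in a many-to-one market, $\mu'(w)\succeq_w\mu(w)$ means $\mu'(w)\geq_w\mu(w)$, and $w\in D_f^\mu$ means $\{f\}\geq_w\mu(w)$.

\begin{definition}\label{dom}
Let $\mu,\mu'$ be matchings and let $S\subseteq F\cup W$. Suppose that $\mu'(a)\succeq_a\mu(a)$ for each $a\in S$, and that $\mu'(a)\neq\mu(a)$ for some $a\in S$. Then
\begin{enumerate}[(i)]
\item $\mu'$ \textbf{dominates} $\mu$ via $S$ if $\mu'(a)\subseteq S$ for each $a\in S$;
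\item $\mu'$ \textbf{setwise dominates} $\mu$ via $S$ if $\mu'(a)\setminus\mu(a)\subseteq S$ for each $a\in S$.
\end{enumerate}
\end{definition}

In particular, domination via $S$ implies setwise domination via $S$.\footnote{\citet{GJNO} write (ii) as $\mu'(S)\setminus\mu(S)\subseteq S$ and apply it agent by agent in their proof, as we do. This reading is necessary. Take a one-to-one market with two firms and two workers, all mutually acceptable, in which $f_i$ ranks $w_i$ first and $w_i$ ranks $f_i$ second. Linking each $f_i$ to $w_i$ gives a worker-quasi-stable matching. If partners were pooled over the coalition, $S=W$ could exchange employers without their consent, and Theorem~\ref{t4} would fail.}

\section{Partners obtained in a deviation}\label{deviation}

In this section, we determine the sets of partners that an agent can obtain as a member of a deviating coalition. The agent may be a firm or a worker, and the market may be of either kind.

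\begin{lemma}\label{key}
Let $\mu$ be individually rational, and let $a$ be an agent such that all agents on the opposite side have substitutable choice functions. For each set $T\neq\mu(a)$, the following are equivalent:
\begin{enumerate}[(i)]
\item $T=C_a(\mu(a)\cup K)$ for some $K\subseteq D_a^\mu$;
\item $T=\mu'(a)$ for some $\mu'$ that setwise dominates $\mu$ via a coalition containing $a$.
\end{enumerate}
In a many-to-one market, they are also equivalent to:
\begin{enumerate}[(i)]
\setcounter{enumi}{2}
\item $T=\mu'(a)$ for some $\mu'$ that dominates $\mu$ via a coalition containing $a$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{(ii)$\,\Rightarrow\,$(i).} Take $K=T\setminus\mu(a)$. The relation $T\succeq_a\mu(a)$ says that $T=C_a(\mu(a)\cup K)$. Each $b\in K$ belongs to the coalition, so $a\in\mu'(b)=C_b(\mu(b)\cup\mu'(b))$. By substitutability, $a\in C_b(\mu(b)\cup\{a\})$. Thus $K\subseteq D_a^\mu$.

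\medskip\noindent
\textbf{(i)$\,\Rightarrow\,$(ii).} Let $S=\{a\}\cup T$, and define $\mu'$ on the side opposite to $a$ by
$$
\mu'(b)=\begin{cases}
C_b(\mu(b)\cup\{a\}) & \text{if } b\in T,\\
\mu(b)\setminus\{a\} & \text{if } b\notin T.
\end{cases}
$$
By \eqref{old}, $T\subseteq\mu(a)\cup K\subseteq D_a^\mu$, so $\mu'(a)=T\neq\mu(a)$. Every new link joins $a$ to a member of $T$, and so has both ends in $S$. Each $x\in S$ receives her choice from a set $M\supseteq\mu(x)$, namely $M=\mu(a)\cup K$ if $x=a$, and $M=\mu(x)\cup\{a\}$ if $x\in T$. Since
$$\mu'(x)=C_x(M)\subseteq\mu'(x)\cup\mu(x)\subseteq M,$$
consistency gives $\mu'(x)\succeq_x\mu(x)$. Hence $\mu'$ setwise dominates $\mu$ via $S$. If the market is many-to-one, so is $\mu'$, because each worker $w$ receives either a value of $C_w$ or a subset of $\mu(w)$.

\medskip\noindent
\textbf{(i)$\,\Rightarrow\,$(iii).} Keep the same $\mu'$ and $S$, and suppose that $\mu'$ links some $x\notin S$ to some $b\in S$. As $\mu'(a)\subseteq S$, we have $b\in T$. Then $b$ has two partners, $a$ and $x$, so $b$ is a firm and $x$ is a worker. Their link is not new, so $\mu'(x)=\mu(x)=\{b\}\subseteq S$, and individual rationality gives $\mu'(x)\succeq_x\mu(x)$. Adding all such $x$ to $S$ yields a coalition via which $\mu'$ dominates $\mu$.

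\medskip\noindent
Finally, (iii) implies (ii) by Definition~\ref{dom}.
\end{proof}

\section{Quasi-stability in a many-to-one model}\label{m21}

In this section, we use the equivalence of (i) and (iii), first for workers and then for firms.

\subsection{Worker-quasi-corewise stability}

The two notions compared here allow a worker to move only if she is unemployed.

\begin{definition}
A matching $\mu$ is \textbf{worker-quasi-stable} if $\mu\in\mathcal I$ and no blocking pair contains an employed worker. It is in the \textbf{worker-quasi-core} if, whenever some $\mu'$ dominates $\mu$ via some $S$, each worker $w\in S$ with $\mu'(w)\neq\mu(w)$ has $\mu(w)=\emptyset$.
\end{definition}

We denote these sets by $\boldsymbol{\mathcal{QW}}$ and $\boldsymbol{\mathcal{C^{QW}}}$, respectively.

\begin{theorem}\label{t1}
In a many-to-one market where firms have substitutable choice functions, $\mathcal I\cap\mathcal{C^{QW}}=\mathcal{QW}$.
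\end{theorem}

\begin{proof}
Both sets lie in $\mathcal I$, so let $\mu\in\mathcal I$. By Lemma~\ref{key}, $\mu\notin\mathcal{C^{QW}}$ if and only if $C_w(\mu(w)\cup K)\neq\mu(w)$ for some employed worker $w$ and some $K\subseteq D_w^\mu$. Such a $K$ exists exactly when $\{f\}>_w\mu(w)$ for some $f\in D_w^\mu$, that is, when $w$ belongs to a blocking pair.
\end{proof}

\subsection{Firm-quasi-corewise stability}

The corresponding notions for firms rule out dismissals. Let $W_f^\mu$ be the set of workers $w$ with $\{f\}>_w\mu(w)$.

\begin{definition}
A matching $\mu$ is \textbf{firm-quasi-stable} if $\mu\in\mathcal I$ and $\mu(f)\subseteq C_f(\mu(f)\cup K)$ for all $f\in F$ and $K\subseteq W_f^\mu$. It is in the \textbf{firm-quasi-core} if, whenever some $\mu'$ dominates $\mu$ via some $S$, each firm $f\in S$ has $\mu(f)\subseteq\mu'(f)$.
\end{definition}

We denote these sets by $\boldsymbol{\mathcal{QF}}$ and $\boldsymbol{\mathcal{C^{QF}}}$, respectively.

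\begin{theorem}\label{t2}
In a many-to-one market where firms have consistent, not necessarily substitutable, choice functions, $\mathcal I\cap\mathcal{C^{QF}}=\mathcal{QF}$.
\end{theorem}

\begin{proof}
Let $\mu\in\mathcal I$, so that $D_f^\mu=\mu(f)\cup W_f^\mu$. Workers' choice functions are substitutable, so Lemma~\ref{key} applies with $a$ equal to any firm $f$. Now $\mu\in\mathcal{QF}$ says that, for each $f$, every $T\neq\mu(f)$ satisfying (i) contains $\mu(f)$. The statement $\mu\in\mathcal{C^{QF}}$ says the same with (iii) in place of (i).
\end{proof}

\section{Quasi-stability in a many-to-many model}\label{m2m}

In this section, we use the equivalence of (i) and (ii). We state the results for workers; those for firms follow by exchanging the two sides, in the hypotheses as well as in the conclusions.

\begin{definition}
A matching $\mu$ is \textbf{worker-quasi-stable} if $\mu\in\widetilde{\mathcal I}$ and $\mu(w)\subseteq C_w(\mu(w)\cup K)$ for all $w\in W$ and $K\subseteq D_w^\mu$.
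\end{definition}

We denote this set by $\boldsymbol{\widetilde{\mathcal{QW}}}$.

\subsection{Quasi-corewise stability}

Condition (iii) is no longer equivalent to (i), but it still implies it. This gives one inclusion.

\begin{definition}
A matching $\mu$ is in the \textbf{worker-quasi-core} $\mathcal C^{\widetilde{\mathcal{QW}}}$ if, whenever some $\mu'$ dominates $\mu$ via some $S$, each worker $w\in S$ has $\mu(w)\subseteq\mu'(w)$.
\end{definition}

\begin{theorem}\label{t3}
In a many-to-many market where firms have substitutable choice functions, $\widetilde{\mathcal{QW}}\subseteq\widetilde{\mathcal I}\cap\mathcal C^{\widetilde{\mathcal{QW}}}$.
\end{theorem}

\begin{proof}
Let $\mu\in\widetilde{\mathcal{QW}}\subseteq\widetilde{\mathcal I}$, let $\mu'$ dominate $\mu$ via $S$, and let $w\in S$ be a worker with $\mu'(w)\neq\mu(w)$. Domination implies setwise domination, so Lemma~\ref{key} gives $K\subseteq D_w^\mu$ with $\mu'(w)=C_w(\mu(w)\cup K)\supseteq\mu(w)$.
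\end{proof}

\subsection{Quasi-setwise stability}

With setwise domination, both directions of the lemma are available.

\begin{definition}
A matching $\mu$ is in the \textbf{worker-quasi-setwise stable set} $\mathcal{SW}^{\widetilde{\mathcal{QW}}}$ if $\mu\in\widetilde{\mathcal I}$ and, whenever some $\mu'$ setwise dominates $\mu$ via some $S$, each worker $w\in S$ has $\mu(w)\subseteq\mu'(w)$.
\end{definition}

\begin{theorem}\label{t4}
In a many-to-many market where firms have substitutable choice functions, $\mathcal{SW}^{\widetilde{\mathcal{QW}}}=\widetilde{\mathcal{QW}}$.
\end{theorem}

\begin{proof}
Let $\mu\in\widetilde{\mathcal I}$, and apply Lemma~\ref{key} with $a$ equal to any worker $w$. The statement $\mu\in\widetilde{\mathcal{QW}}$ says that, for each $w$, every $T\neq\mu(w)$ satisfying (i) contains $\mu(w)$. The statement $\mu\in\mathcal{SW}^{\widetilde{\mathcal{QW}}}$ says the same with (ii) in place of (i).
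\end{proof}

The next example shows that the substitutability still assumed in Theorems~\ref{t1}, \ref{t3}, and~\ref{t4} cannot be omitted.

\begin{example}
Let $F=\{f,g\}$ and $W=\{w_1,w_2\}$. Both workers rank $\{f\}$ above $\{g\}$ above $\emptyset$, and choose at most one firm. Let $C_f(W)=W$, let $C_f(T)=\emptyset$ for $T\neq W$, and let $C_g(T)=T\cap\{w_1\}$. All choice functions are consistent, and only $C_f$ fails to be substitutable. The matching $\mu$ whose only link is $(g,w_1)$ is individually rational, with $D_{w_1}^\mu=\{g\}$ and $D_{w_2}^\mu=\emptyset$. So it is worker-quasi-stable in both models. However, the matching that links both workers to $f$ alone dominates $\mu$ via $\{f,w_1,w_2\}$, and in it $w_1$ has left $g$.\hfill$\Diamond$
\end{example}

\section{Concluding Remarks}\label{final}

The three characterizations of \citet{GJNO}, together with their many-to-many inclusion, follow from the description of deviations in Lemma~\ref{key}. The proof also shows where the two models part. In a many-to-one market, an outsider who stays linked to the coalition $\{a\}\cup T$ has no other partner, so she can be added to it and the process stops. In a many-to-many market she may have further partners, who would have to join as well and who may be worse off.

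The lemma makes no reference to the inclusion $\mu(a)\subseteq\mu'(a)$. Under its hypotheses, the same argument therefore applies to any restriction on an agent's new set of partners that her current set satisfies. One example is the requirement that she lose at most $k$ partners, of which quasi-stability is the case $k=0$. It would be interesting to know which lattice properties of quasi-stable matchings persist for $k\geq1$.

\begin{thebibliography}{99}

\bibitem[Blair(1988)]{Blair}
Blair, C. (1988): ``The lattice structure of the set of stable matchings with multiple partners,'' \emph{Mathematics of Operations Research}, 13, 619--628.

\bibitem[Blum et al.(1997)]{Blum}
Blum, Y., A. E. Roth, and U. G. Rothblum (1997): ``Vacancy chains and equilibration in senior-level labor markets,'' \emph{Journal of Economic Theory}, 76, 362--411.

\bibitem[Bonifacio et al.(2022)]{BGJNO}
Bonifacio, A. G., N. Gui\~naz\'u, N. Juarez, P. Neme, and J. Oviedo (2022): ``The lattice of worker-quasi-stable matchings,'' \emph{Games and Economic Behavior}, 135, 188--200.

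\bibitem[Bonifacio et al.(2024)]{BJM24}
Bonifacio, A. G., N. Juarez, and P. B. Manasero (2024): ``Lattice operations for the stable set in many-to-many markets via re-equilibration dynamics,'' arXiv:2407.21198.

\bibitem[Bonifacio et al.(2026)]{BJM26}
Bonifacio, A. G., N. Juarez, and P. B. Manasero (2026): ``The lattice of worker-quasi-stable matchings under strong substitutability for firms,'' arXiv:2612.05955.

\bibitem[Cantala(2004)]{Cantala}
Cantala, D. (2004): ``Restabilizing matching markets at senior level,'' \emph{Games and Economic Behavior}, 48, 1--17.

\bibitem[Echenique and Oviedo(2004)]{EO04}
Echenique, F. and J. Oviedo (2004): ``Core many-to-one matchings by fixed-point methods,'' \emph{Journal of Economic Theory}, 115, 358--376.

\bibitem[Echenique and Oviedo(2006)]{EO06}
Echenique, F. and J. Oviedo (2006): ``A theory of stability in many-to-many matching markets,'' \emph{Theoretical Economics}, 1, 233--273.

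\bibitem[Gui\~naz\'u et al.(2024)]{GJNO}
Gui\~naz\'u, N., N. Juarez, P. Neme, and J. Oviedo (2024): ``Quasi-stability notions in two-sided matching models,'' arXiv:2411.12533.

\bibitem[Klaus and Walzl(2009)]{KlausWalzl}
Klaus, B. and M. Walzl (2009): ``Stable many-to-many matchings with contracts,'' \emph{Journal of Mathematical Economics}, 45, 422--434.

\bibitem[Roth and Sotomayor(1990)]{RothSotomayor}
Roth, A. E. and M. Sotomayor (1990): \emph{Two-Sided Matching: A Study in Game-Theoretic Modeling and Analysis}, Cambridge University Press.

\bibitem[Sotomayor(1996)]{Sotomayor}
Sotomayor, M. (1996): ``A non-constructive elementary proof of the existence of stable marriages,'' \emph{Games and Economic Behavior}, 13, 135--137.

\bibitem[Wu and Roth(2018)]{WuRoth}
Wu, Q. and A. E. Roth (2018): ``The lattice of envy-free matchings,'' \emph{Games and Economic Behavior}, 109, 201--211.

\end{thebibliography}

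\end{document}
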